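# Polyhedral Gibbs Sampling Converges Uniformly in Shape and Temperature for Convex Piecewise Affine Energies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replacing each line minimization of the polyhedral Gauß–Seidel method by a random draw from the Boltzmann distribution on that line gives a Gibbs sampler. We consider a coercive, convex, piecewise affine energy on $\mathbb R^n$ and $m$ search directions that include the edge directions of its pieces. We prove that the spectral gap is at least $1/(Cn^{10}m)$ with an absolute constant $C$, regardless of the temperature, the slopes, and the number and shape of the pieces. Conversely, a finite set of directions has a gap that is uniform over all linear energies on a convex body only if the body is a polytope and the set contains its edge directions. Both facts follow from a two-sided estimate that holds for every coercive convex energy. Applications include minimization by annealing, base polytopes of submodular functions, and nonsmooth finite element energies.

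## 1 Polyhedral Gibbs Sampling

Let $J:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be a functional such that

**(A1)** $J$ is convex and lower semi-continuous, and $\operatorname{dom}J$ has interior points,

**(A2)** $J$ is coercive.

A domain of lower dimension is handled by working in its affine hull. We call a load $b\in\mathbb R^n$ admissible if $J-\langle b,\cdot\rangle$ is coercive. For such a load and a temperature $\theta>0$, let $\mu=\mu_{\theta,b}$ be the probability measure with density proportional to

$$\exp\big(-(J(x)-\langle b,x\rangle)/\theta\big).$$

Fix a set $\mathcal E=\{v_1,\dots,v_m\}$ of nonzero search directions that spans $\mathbb R^n$. One step of the *Gibbs sampler* takes $x^\nu$ to $x^{\nu+1}$ as follows:

1. draw $v$ uniformly from $\mathcal E$,
2. draw $\alpha\in\mathbb R$ with density proportional to $\exp\big(-(J(x^\nu+\alpha v)-\alpha\langle b,v\rangle)/\theta\big)$,
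3. set $x^{\nu+1}=x^\nu+\alpha v$.

As $\theta\to0$, Step 2 turns into the line minimization of the polyhedral Gauß–Seidel method of Gräser and Sander [13].

Let $P_v$ be the orthogonal projection in $L^2(\mu)$ onto the functions that are constant on lines parallel to $v$. The transition operator is $m^{-1}\sum_vP_v$, and its spectral gap is

$$\operatorname{gap}(\mu,\mathcal E)=\inf_f\frac{m^{-1}\sum_{v\in\mathcal E}\|f-P_vf\|_{L^2(\mu)}^2}{\operatorname{Var}_\mu f}.$$

The operator is positive semidefinite. Hence the density $f_\nu$ of $x^\nu$ with respect to $\mu$ satisfies

$$\|f_\nu-1\|_{L^2(\mu)}\le(1-\operatorname{gap}(\mu,\mathcal E))^\nu\,\|f_0-1\|_{L^2(\mu)}.\tag{1}$$

We are interested in the worst case over all temperatures and admissible loads,

$$\gamma(J,\mathcal E):=\inf_{\theta,b}\operatorname{gap}(\mu_{\theta,b},\mathcal E).$$

We write $\chi_K$ for the function that is $0$ on $K$ and $\infty$ elsewhere.

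**Example 1.** *Let $J=\chi_K$ for the triangle $K=\operatorname{conv}\{0,e_1,e_2\}$, let $b=(1,1)$, and let $\mathcal E=\{e_1,e_2\}$. For $f(x)=x_1$ we have $\|f-P_vf\|\le\theta$, whereas $\operatorname{Var}f\to1/12$ as $\theta\to0$. Thus $\gamma(J,\mathcal E)=0$.*

The direction missing in this example is that of the third edge. We therefore assume:

**(A3)** $\operatorname{dom}J$ is a union of finitely many polyhedra $\mathcal C_i$. The linear space parallel to any face of any $\mathcal C_i$ is spanned by vectors from $\mathcal E$.

If the $\mathcal C_i$ have vertices, this says that $\mathcal E$ contains a vector parallel to each of their edges. It is implied by the condition of [13] that subsets of $\mathcal E\cup-\mathcal E$ generate all tangent cones of the $\mathcal C_i$. On the pieces we require one of the following:

**(A4)** $J$ is affine on each $\mathcal C_i$.

**(A5)** $\operatorname{dom}J$ is bounded, $J$ is strongly convex, and on each $\mathcal C_i$ it agrees with a function in $C^2(\mathbb R^n)$.

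Throughout, $C$ denotes an absolute constant whose value may change. Our main result is the following.

**Theorem 1.** *Assume (A1)–(A3). If (A4) holds, then*

$$\gamma(J,\mathcal E)\ge\frac1{Cn^{10}m}.$$

*If (A5) holds, then $\gamma(J,\mathcal E)>0$.*

In particular, the uniform distribution on any polytope with edge directions $\mathcal E$ satisfies

$$\operatorname{Var}f\le Cn^{10}\sum_{v\in\mathcal E}\|f-P_vf\|^2.\tag{2}$$

For a cube this is, up to the constant, the Efron–Stein inequality [8]. Theorem 1 needs no rounding of the polytope and no bound on its angles or on its number of facets. Its hypotheses are also necessary in the following sense.

**Theorem 2.** *For a convex body $K\subset\mathbb R^n$ the following are equivalent:*

1. *$\gamma(\chi_K,\mathcal E)>0$,*
2. *$K$ is a polytope, and each of its edges is parallel to a vector in $\mathcal E$,*
3. *$\gamma(\chi_K,\mathcal E)\ge1/(Cn^{10}m)$.*

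The starting point of this article is the convergence theorem in [13], which extends work of Kornhuber and Krause [19] on the Gibbs simplex. That theorem identifies the right directions, but its proof uses compactness and gives no rate. We obtain a rate at positive temperature, and from it a polynomial bound for minimization by annealing. We make no claim about the rate of exact line minimization. The analogy between Gauß–Seidel relaxation and Gibbs sampling is classical, see Goodman and Sokal [12].

For coordinate directions and the uniform distribution on a convex body, polynomial mixing was proved by Laddha and Vempala [20] and by Narayanan and Srivastava [24]. Later work treats cold starts [23] and improves the underlying isoperimetric inequality [9]. These bounds depend polynomially on the ratio of an outer to an inner radius, which is unavoidable for coordinate directions. Diaconis, Lebeau, and Michel [7] allow general directions on a fixed polytope and study the limit of small steps. Ascolani, Lavenant, and Zanella [1] give sharp rates for strongly convex energies whose nonsmooth part is separable with respect to the resampled blocks.

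Shape-independent bounds are known for the Dikin walk [17], which computes a new ellipsoid from the facet inequalities in every step. To our knowledge, Theorem 1 is the first such bound on arbitrary polytopes for a sampler with fixed directions. It is polynomial in $n$ whenever $m$ is. We have not tried to optimize the exponent, and we do not know whether (2) holds with a constant independent of $n$.

Section 2 introduces local norms and shows that the edges of a polyhedron are well spread in each of them. Section 3 bounds $\gamma$ from both sides by a geometric constant, for arbitrary convex $J$. Section 4 estimates this constant and proves Theorems 1 and 2. Section 5 contains applications.

## 2 Convex Sets and Their Local Norms

We use $|\cdot|$ for the Euclidean norm and for volume. Let $K\subset\mathbb R^d$ be closed and convex. For $z\in\operatorname{int}K$ let $\|\cdot\|_z$ be the seminorm whose unit ball is the Macbeath region

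$$M_z=(K-z)\cap(z-K).$$

It is a norm if $K$ contains no line. Let $\ell$ range over the nonzero affine functions that are nonnegative on $K$. Then

$$\|u\|_z=\sup_\ell\frac{|\ell(z+u)-\ell(z)|}{\ell(z)}.$$

If $K$ contains no line, we also use the Thompson metric $\rho(z,z')=\sup_\ell|\log(\ell(z')/\ell(z))|$ on $\operatorname{int}K$. With $\rho=\rho(z,z')$ and $r=\|z'-z\|_z$, the definitions give

$$e^{-\rho}\|\cdot\|_z\le\|\cdot\|_{z'}\le e^{\rho}\|\cdot\|_z,\qquad r\le e^\rho-1,\qquad \rho\le-\log(1-r)\ \text{ if }r<1.\tag{3}$$

The next lemma is the source of shape independence. It says that the edge directions of a polyhedron cannot all be close to a hyperplane in any of its local norms. The proof follows a shadow vertex path with a perturbed objective, a device from the analysis of the simplex method [6, 18].

**Lemma 1.** *Let $\mathcal P\subset\mathbb R^d$ be a polyhedron with a vertex, and let $z\in\operatorname{int}\mathcal P$. If $|\langle\xi,e\rangle|\le\|e\|_z$ for all vectors $e$ parallel to an edge of $\mathcal P$, then*

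$$|\langle\xi,u\rangle|\le27d^2\|u\|_z\qquad\forall u\in\mathbb R^d.$$

*Proof.* We may assume $d\ge2$, $z=0$, and $\xi\ne0$.

We first replace $M_0$ by a cap. The polar $Q$ of $\mathcal P$ is a convex body, and $\|y\|_0=\max_{q\in Q}|\langle q,y\rangle|$. Let $c$ be the centroid of $Q$ and set

$$Z=\{y\in\mathcal P\mid\langle c,y\rangle\ge-1\},\qquad F=\{y\in Z\mid\langle c,y\rangle=-1\}.$$

For $q\in Q$, the point $c-(q-c)/d$ also lies in $Q$. Testing it with $y\in Z$ gives $\langle q,y\rangle\ge-(2d+1)$. Since $\langle q,y\rangle\le1$ and $c\in Q$, we obtain

$$M_0\subset Z\subset(2d+1)M_0.\tag{4}$$

So $Z$ is a polytope. Call an edge of $Z$ *genuine* if it is not contained in $F$. Every genuine edge is part of an edge of $\mathcal P$.

Let $|\cdot|_Z$ be the norm with unit ball $Z-Z$. Its dual norm is the width $w(\eta)=\max_Z\langle\eta,\cdot\rangle-\min_Z\langle\eta,\cdot\rangle$. Put $\xi_1=\xi/w(\xi)$. Put $c_1=c/w(c)$ if $F\neq\emptyset$, and $c_1=0$ otherwise. Draw $g$ uniformly from $G=\{w\le1/4\}$, and let $y(\tau)$ maximize

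$$\langle c_1+g+\tau\xi_1,\cdot\rangle\quad\text{over }Z,\qquad-3\le\tau\le3.$$

Almost surely $y(0)$ is unique, and $y(\tau)$ runs through a path of edges along which $\langle\xi_1,\cdot\rangle$ increases.

We claim that the genuine edges of this path contribute at least $1/6$ to the increase. For $y'\in F$, comparison with a maximizer of $\langle c_1,\cdot\rangle$ shows

$$\langle c_1+g,\,y(0)-y'\rangle\ge3/4.$$

In particular $y(0)\notin F$. Suppose that the path, followed from $\tau=0$ in one of the two directions, first reaches $F$ at a vertex $y'$ and a time $\tau$. The edges used so far are genuine. Optimality of $y'$ gives $\tau\langle\xi_1,y'-y(0)\rangle\ge3/4$, so they contribute at least $1/4$. If the path never reaches $F$, all its edges are genuine. Since $w(c_1+g)\le5/4$, the values $\langle\xi_1,y(\pm3)\rangle$ are within $5/12$ of the maximum and the minimum over $Z$. The increase is then at least $1/6$, which proves the claim.

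Identify each edge $e$ of $Z$ with the difference of its endpoints. Let $W_e\subset e^\perp$ be its normal cone, and define

$$\omega_e(a)=\frac{\mathcal H^{d-1}(W_e\cap(a+G))}{|e|\,|G|},\qquad\omega_e=\int_{-3}^3\omega_e(c_1+\tau\xi_1)\,d\tau.$$

The path uses $e$ exactly when the objective crosses $W_e$. By a change of variables this has probability $|\langle\xi_1,e\rangle|\,\omega_e$. The claim therefore yields

$$\sum_{e\text{ genuine}}\omega_e\langle\xi_1,e\rangle^2\ge\frac16.\tag{5}$$

Now let $w(\eta)=1$, and let $\pi_\eta$ be the orthogonal projection onto $\eta^\perp$. It scales measure in $W_e$ by $|\langle\eta,e\rangle|/(|\eta||e|)$. The cones $W_e$ met by a generic line parallel to $\eta$ belong to a path on which $\langle\eta,\cdot\rangle$ is monotone. The corresponding numbers $|\langle\eta,e\rangle|$ thus sum to at most one. It follows that for every $a$

$$\sum_e\omega_e(a)\langle\eta,e\rangle^2\le\frac{|\eta|\,\mathcal H^{d-1}(\pi_\eta G)}{|G|}\le2d.$$

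For the last step, note that $G$ has a chord of length $|\eta|/2$ parallel to $\eta$, so that $|G|\ge\frac{|\eta|}{2d}\mathcal H^{d-1}(\pi_\eta G)$.

John's theorem for the smallest ellipsoid containing $\{w\le1\}$ provides vectors $\eta_j$ with $w(\eta_j)=1$ and weights $\lambda_j\ge0$ with sum $d$ such that $|u|_Z^2\le\sum_j\lambda_j\langle\eta_j,u\rangle^2$ for all $u$. Hence

$$\sum_e\omega_e|e|_Z^2\le12d^2.\tag{6}$$

By the hypothesis and (4), genuine edges satisfy $|\langle\xi,e\rangle|\le(4d+2)|e|_Z$. Together with (5) and (6) this gives $w(\xi)\le\sqrt{72}\,d(4d+2)\le54d^2$. The assertion follows because $2M_0\subset Z-Z$. □

We apply these notions to epigraphs. From now on $d=n+1$, and $\pi:\mathbb R^d\to\mathbb R^n$ drops the last coordinate. Let $J$ satisfy (A1). For $x\in\operatorname{int}\operatorname{dom}J$ and $s>0$ define

$$\Delta_J(x,u)=\tfrac12\big(J(x+u)+J(x-u)\big)-J(x),\qquad M_J(x,s)=\{u\mid\Delta_J(x,u)\le s\}.$$

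The function $\Delta_J(x,\cdot)$ is convex and even, and it vanishes at $0$. Let $\|\cdot\|_{x,s}$ be the seminorm with unit ball $M_J(x,s)$. For $K=\operatorname{epi}J$ and $z=(x,J(x)+s)$ we have $M_J(x,s)=\pi M_z$, and so

$$\|u\|_{x,s}=\min_{\tau\in\mathbb R}\|(u,\tau)\|_z.\tag{7}$$

**Definition 1.** *The splitting constant $\Lambda(J,\mathcal E)\in[0,\infty]$ is the infimum of all $\Lambda$ with the following property. For all $x$, $s$, and $u$ there is a representation*

$$u=\sum_{v\in\mathcal E}\alpha_vv\qquad\text{with}\qquad\sum_{v\in\mathcal E}\|\alpha_vv\|_{x,s}\le\Lambda\|u\|_{x,s}.$$

Finding the cheapest representation is a linear program. It has a *basic* solution, by which we mean one whose nonzero terms are linearly independent. By duality, $\Lambda(J,\mathcal E)\le\Lambda$ is equivalent to

$$|\langle\xi,v\rangle|\le\|v\|_{x,s}\ \ \forall v\in\mathcal E\quad\Longrightarrow\quad|\langle\xi,u\rangle|\le\Lambda\|u\|_{x,s}\ \ \forall u\in\mathbb R^n\tag{8}$$

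for all $x$, $s$, and $\xi$. The splitting constant does not change when $J$ is replaced by $(J-\langle b,\cdot\rangle)/\theta$.

## 3 Convergence of the Gibbs Sampler

The splitting constant determines the uniform spectral gap up to polynomial factors. No polyhedral structure is needed for this.

**Theorem 3.** *Assume (A1) and (A2), and let $\Lambda=\Lambda(J,\mathcal E)$. Then*

$$\frac1{Cn^6m\Lambda^2}\le\gamma(J,\mathcal E)\le\frac{Cn^2}{\Lambda^2}.$$

The lower bound rests on three observations:

1. the epigraph can be covered, with bounded overlap, by parallelepipeds whose edges are vertical or project to search directions,
2. an exponential density is a product measure on each parallelepiped,
3. isoperimetry turns variance bounds on the parallelepipeds into a global bound.

In this section $K=\operatorname{epi}J$. By (A2) it contains no line, and hence $\Lambda\ge1$. Until Section 3.3 we assume $\Lambda<\infty$.

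### 3.1 Covering by Parallelepipeds

The edges are chosen by maximizing a determinant, as for barycentric spanners [2].

**Lemma 2.** *For each $z\in\operatorname{int}K$ there is a basis $a_0,\dots,a_n$ of $\mathbb R^d$ with $\|a_i\|_z=1$ such that $\pi a_0=0$, the vectors $\pi a_1,\dots,\pi a_n$ are parallel to distinct elements of $\mathcal E$, and*

$$\sum_{i=0}^n|\alpha_i|\le3n\Lambda\,\Big\|\sum_{i=0}^n\alpha_ia_i\Big\|_z\qquad\forall\alpha\in\mathbb R^d.$$

*Proof.* Write $z=(x,J(x)+s)$ and normalize $\mathcal E$ in $\|\cdot\|_{x,s}$. Select $n$ of the normalized vectors whose determinant has the largest modulus. By Cramer's rule, every normalized vector has coordinates in $[-1,1]$ in this basis. Lift the selected vectors to unit vectors $a_1,\dots,a_n$ using (7), and add a vertical unit vector $a_0$.

Let $u=\sum_i\alpha_ia_i$. Definition 1 applied to $\pi u$ gives $\sum_{i\ge1}|\alpha_i|\le n\Lambda\|u\|_z$. The triangle inequality then gives $|\alpha_0|\le(1+n\Lambda)\|u\|_z$. □

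The basis may jump as $z$ varies. We therefore fix it on a net and choose a net point at random, in the spirit of padded decompositions [14].

**Lemma 3.** *There is a measure $\lambda$ on a family of parallelepipeds $\Pi\subset\operatorname{int}K$, each with edges parallel to a basis from Lemma 2, such that for $\delta=1/(24000\,d^3\Lambda)$ and all $z,z'\in\operatorname{int}K$*

$$\lambda\{\Pi\ni z\}\le3,\qquad\lambda\{\Pi\ni z,z'\}\ge\frac1{12}\quad\text{if }\|z'-z\|_z\le\delta.\tag{9}$$

*Proof.* Let $\{z_j\}$ be a maximal subset of $\operatorname{int}K$ with pairwise $\rho$-distances at least $1$. By (3), the sets $z_j+\frac13M_{z_j}$ are disjoint. If $\rho(y,z_j)\le R$, such a set lies in $y+\frac43e^RM_y$ and has volume at least $(e^{-R}/3)^d|M_y|$. So at most $e^{(2R+2)d}$ net points are within distance $R$ of $y$. We can thus define

$$p_j(y)=\frac{e^{-10d\rho(y,z_j)}}{\sum_ke^{-10d\rho(y,z_k)}}.$$

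The nearest net point contributes at least $e^{-10d}$ to the denominator. Those at distance greater than $2$ contribute at most $\sum_{k\ge2}e^{(4-8k)d}\le e^{-10d}$. Therefore

$$\sum_{j:\,\rho(y,z_j)\le2}p_j(y)\ge\frac12.\tag{10}$$

Moreover, $\log p_j$ is $20d$-Lipschitz with respect to $\rho$.

Put $\sigma=1/(1000d^2)$. With the basis of Lemma 2 at $z_j$, let $\Pi_j=\{\sum_i\alpha_ia_i\mid|\alpha_i|\le\sigma\}$. If $\rho(y,z_j)\le3$ and $u\in\Pi_j$, then $\|u\|_y\le e^3d\sigma$. It follows that $y+u\in\operatorname{int}K$ and

$$\rho(y,y+u)\le\frac1{20d},\qquad\frac13\le\frac{p_j(y+u)}{p_j(y)}\le3.\tag{11}$$

Our family consists of the sets $y+\Pi_j$ with $\rho(y,z_j)\le3$. The measure $\lambda$ is $p_j(y)\,dy/|\Pi_j|$, summed over $j$. The first bound in (9) follows from (11) and $\sum_jp_j(z)=1$.

For the second bound, let $\rho(z,z_j)\le2$. The coordinates of $z'-z$ in the basis at $z_j$ satisfy $\sum_i|\alpha_i|\le3n\Lambda e^2\delta\le\sigma$. Hence

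$$\frac{|(z+\Pi_j)\cap(z'+\Pi_j)|}{|\Pi_j|}=\prod_i\Big(1-\frac{|\alpha_i|}{2\sigma}\Big)\ge\frac12.$$

For $y$ in this intersection, $y+\Pi_j$ contains $z$ and $z'$. By (11) it belongs to the family, and $p_j(y)\ge p_j(z)/3$. Summing over $j$ with (10) gives (9). □

### 3.2 The Lower Bound

We use three known results.

*Isoperimetry* [22, Thm. 2.5]. Let $\hat\mu$ be a log-concave probability density supported on a convex body, and let $S_1,S_2,S_3$ be a measurable partition of the body. Then $\hat\mu(S_3)\ge\delta\hat\mu(S_1)\hat\mu(S_2)$, provided that

$$\frac{|z-z'|\,|p-q|}{|p-z|\,|z'-q|}\ge\delta\qquad\forall z\in S_1,\ z'\in S_2.$$

Here $p,z,z',q$ lie in this order on a chord with endpoints $p$ and $q$.

*Cheeger's inequality* [21]. Suppose that the stationary flow of a reversible Markov chain from any set $A$ to its complement is at least $k\hat\mu(A)\hat\mu(A^c)$, where $\hat\mu$ is the stationary law. Then the spectral gap is at least $k^2/8$.

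*The Efron–Stein inequality* [8]. For a product measure, $\operatorname{Var}f\le\sum_i\|f-g_i\|^2$ whenever $g_i$ does not depend on the $i$-th coordinate.

*Proof of the lower bound in Theorem 3.* By the invariance of $\Lambda$ we may take $\theta=1$ and $b=0$. Let $\hat\mu$ have density proportional to $e^{-t}$ at $(x,t)\in K$. Its image under $\pi$ is $\mu$. Define

$$D(f)=\int\Big(\min_{c\in\mathbb R}\int_\Pi(f-c)^2\,d\hat\mu\Big)d\lambda(\Pi).$$

Consider the following auxiliary chain. At $z$, select a set $\Pi\ni z$ according to $\lambda/3$ and resample from $\hat\mu$ conditioned on $\Pi$. With the remaining probability, stay at $z$. This chain is reversible with respect to $\hat\mu$, and its Dirichlet form is $D/3$.

Let $A\subset\operatorname{int}K$ be measurable. Set $\psi(z)=\int_{\Pi\ni z}\hat\mu(A^c\mid\Pi)\,d\lambda$ for $z\in A$, and use the same formula with $A$ in place of $A^c$ for $z\notin A$. Then $\int\psi\,d\hat\mu=2D(1_A)$. Put

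$$S_3=\{\psi\ge1/24\},\qquad S_1=A\setminus S_3,\qquad S_2=A^c\setminus S_3.$$

For $z\in S_1$ and $z'\in S_2$ we have $\lambda\{\Pi\ni z,z'\}\le\psi(z)+\psi(z')<1/12$. By (9), this forces $\|z'-z\|_z>\delta$.

The cross-ratio of $z,z'$ in the convex body $K\cap\{t\le R\}$ is at least $\|z'-z\|_z$. We apply the isoperimetric inequality in this body and let $R\to\infty$, obtaining $\hat\mu(S_3)\ge\delta\hat\mu(S_1)\hat\mu(S_2)$. Consequently,

$$\hat\mu(A)\hat\mu(A^c)\le\hat\mu(S_1)\hat\mu(S_2)+\hat\mu(S_3)\le\frac2\delta\hat\mu(S_3)\le\frac{96}\delta D(1_A).$$

Cheeger's inequality now gives

$$\operatorname{Var}_{\hat\mu}f\le C\delta^{-2}D(f).\tag{12}$$

Finally, regard $f\in L^2(\mu)$ as a function on $K$. In the coordinates of the basis belonging to $\Pi$, the measure $\hat\mu(\cdot\mid\Pi)$ is a product, because $t$ is a linear function of these coordinates. The function $f$ is constant along $a_0$, and $P_vf$ is constant along $a_i$ when $\pi a_i$ is parallel to $v$. The Efron–Stein inequality yields

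$$\min_c\int_\Pi(f-c)^2\,d\hat\mu\le\sum_{v\in\mathcal E}\int_\Pi(f-P_vf)^2\,d\hat\mu.$$

Integrating with respect to $\lambda$ and using (9), we get $D(f)\le3\sum_v\|f-P_vf\|^2$. With (12) this proves

$$\operatorname{Var}_\mu f\le Cn^6\Lambda^2\sum_{v\in\mathcal E}\|f-P_vf\|^2_{L^2(\mu)}.\tag{13}$$

□

**Remark.** *The directions may also be processed cyclically, by a standard comparison (cf. [11]). Let $f_0$ have mean zero, and put $f_i=P_{v_i}f_{i-1}$. Then*

$$\|f_0-P_{v_i}f_0\|^2\le\|f_0-f_i\|^2\le m\sum_{j=1}^m\|f_j-f_{j-1}\|^2=m\big(\|f_0\|^2-\|f_m\|^2\big).$$

*So one sweep, in any order, gives $\|f_m\|^2\le(1-\gamma/m)\|f_0\|^2$.*

### 3.3 The Upper Bound

Here we compare the local norm with a covariance matrix, as in the theory of the entropic barrier [4]. We use two standard facts about a centered log-concave real random variable $X$ with standard deviation $\sigma$ (see [22, Sec. 5]):

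$$\mathbb E\,e^{|X|/(C\sigma)}\le2,\qquad\operatorname{ess\,sup}X\ge\sigma/C.\tag{14}$$

*Proof of the upper bound in Theorem 3.* Fix $z=(x,J(x)+s)\in\operatorname{int}K$. For a linear function $V$, the density $e^{-V}$ is integrable on $K$ exactly when $V$ is positive on all nonzero recession directions of $K$. These $V$ form a nonempty open set. The means of a regular exponential family fill the interior of its convex support [3, Thm. 9.2]. Hence we can choose $V$ such that the probability measure $\hat\mu\propto e^{-V}1_K$ has mean $z$. Necessarily $V(y,t)=(t-\langle b,y\rangle)/\theta$ with $\theta>0$ and $b$ admissible. Thus $\pi$ maps $\hat\mu$ to $\mu_{\theta,b}$.

Let $\sigma(\eta)$ be the standard deviation of $\langle\eta,\cdot\rangle$ under $\hat\mu$, and let $\|\cdot\|_z^*$ be the dual norm. We claim that

$$\frac{\|\eta\|_z^*}{Cd}\le\sigma(\eta)\le C\|\eta\|_z^*.\tag{15}$$

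By (14), the ellipsoid with support function $\sigma/C$ lies in $K-z$. Being symmetric, it lies in $M_z$, which is the second inequality.

For the first, let $u\in M_z$, with its sign chosen so that $V(u)\le0$. The map $y\mapsto(1-1/d)y+(z+u)/d$ takes $K$ into itself. The image of $\hat\mu$ has mean $z+u/d$, and its relative entropy with respect to $\hat\mu$ is

$$-d\log(1-1/d)+V(u)/d\le2.$$

The variational formula for relative entropy and (14) give $|\langle\eta,u\rangle|/d\le C\sigma(\eta)(2+\log2)$. This proves (15).

Now let $\xi\ne0$ satisfy $|\langle\xi,v\rangle|\le\|v\|_{x,s}$ for all $v\in\mathcal E$, and put $f=\langle\xi,\cdot\rangle$. For each $v$, the Hahn–Banach theorem provides a linear function $g$ on $\mathbb R^n$ of dual norm at most one with $g(v)=f(v)$. Then $f-g$ is constant along $v$. By (7) and (15),

$$\|f-P_vf\|^2=\|g-P_vg\|^2\le\operatorname{Var}g\le C,\qquad\operatorname{Var}f\ge\frac{(\|\xi\|^*_{x,s})^2}{Cd^2}.$$

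Therefore $\gamma\le Cd^2/(\|\xi\|^*_{x,s})^2$. By (8), the supremum of $\|\xi\|^*_{x,s}$ over all such $x$, $s$, and $\xi$ is $\Lambda$. This includes the case $\Lambda=\infty$. □

## 4 Choice of Search Directions

By Theorem 3, it remains to find out which directions have a small splitting constant.

### 4.1 Polyhedral Decompositions

**Lemma 4.** *If (A1), (A3), and (A4) hold, then $\Lambda(J,\mathcal E)\le27(n+1)^2$.*

*Proof.* The set $K=\operatorname{epi}J$ is a convex finite union of polyhedra, hence a polyhedron. The projection of a face of $K$ is the zero set in $\operatorname{dom}J$ of a nonnegative function of the form $\ell+\tau J$, with $\ell$ affine and $\tau\ge0$. This function is affine on each $\mathcal C_i$. So the projection is a union of faces of the $\mathcal C_i$, one of which has the same dimension as the projection. By (A3), the linear space parallel to it is spanned by vectors from $\mathcal E$.

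We verify (8). Let $\xi$ satisfy its premise, and put $\hat\xi=(\xi,0)$ and $z=(x,J(x)+s)$. Let $L$ be the lineality space of $K$. It is parallel to a minimal face, so $\pi L$ is spanned by vectors from $\mathcal E$. These have seminorm zero by (7). Hence $\hat\xi$ vanishes on $L$.

The polyhedron $K/L$ has a vertex. Each of its edges corresponds to a face of $K$ parallel to some space $L+\mathbb Re$. By the first paragraph, $\pi(e-l)=\alpha v$ for some $l\in L$, $v\in\mathcal E$, and $\alpha\in\mathbb R$. Thus

$$|\langle\hat\xi,e\rangle|=|\langle\xi,\alpha v\rangle|\le\|\alpha v\|_{x,s}\le\|e-l\|_z=\|e\|_z.$$

Lemma 1 applied to $K/L$, together with (7), gives the conclusion of (8). □

For curved pieces a condition number of $\mathcal E$ enters. Let $\Gamma(\mathcal E)<\infty$ be the smallest constant such that

$$\sum_v|\alpha_vv|\le\Gamma(\mathcal E)\Big|\sum_v\alpha_vv\Big|$$

whenever the nonzero terms are linearly independent.

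**Lemma 5.** *If (A1), (A3), and (A5) hold, then $\Lambda(J,\mathcal E)<\infty$.*

*Proof.* Let $\alpha>0$ be the modulus of strong convexity. Fix $x$ and $s$, and let $B$ be the closed ball around $0$ of radius $h=\sqrt{2s/\alpha}$. Then $M_J(x,s)\subset B$. We construct a function $\varphi$ satisfying (A1), (A3), and (A4) such that

$$\operatorname{dom}\varphi\cap(x+B)=\operatorname{dom}J\cap(x+B),\qquad|J-\varphi|\le c_1s\ \text{ on this set},\tag{16}$$

where $c_1$ is independent of $x$ and $s$.

Consider the finite family formed by the $\mathcal C_i$ and the facets of $\operatorname{dom}J$. By compactness there is an $h_0>0$, independent of $x$, such that for $h\le h_0$ the members that meet $x+B$ have a common point. By Hoffman's error bound [15], there is such a point $x_0$ with $|x-x_0|\le c_2h$, where $c_2$ depends only on the family. Set

$$\varphi(y)=J(x_0)+J'(x_0;y-x_0).$$

This function is convex. Its domain is the union of the cones $x_0+T_{\mathcal C_i}(x_0)$ with $x_0\in\mathcal C_i$, where $T$ denotes the tangent cone. It is affine on each of these cones, and their faces are parallel to faces of the $\mathcal C_i$.

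A point of $x+B$ outside $\operatorname{dom}J$ violates the inequality of a facet that meets $x+B$. This facet contains $x_0$, so the point also lies outside $\operatorname{dom}\varphi$. A point of $x+B$ inside $\operatorname{dom}J$ lies in some $\mathcal C_i\ni x_0$, and Taylor's formula gives (16). For $h>h_0$, the choice $\varphi=\chi_{\operatorname{dom}J}$ satisfies (16), because $J$ is bounded on its domain.

From (16) and convexity we get

$$M_J(x,s)\subset M_\varphi(x,(1+2c_1)s)\cap B\subset(1+4c_1)M_J(x,s).$$

Given $u$, take a cheapest basic representation for the seminorm of $\varphi$ at $(x,(1+2c_1)s)$. Lemma 4 bounds its cost in that seminorm, and $\Gamma(\mathcal E)$ bounds its cost in the Euclidean norm. Hence $\Lambda(J,\mathcal E)\le(1+4c_1)(27d^2+\Gamma(\mathcal E))$. □

Theorem 1 follows from Theorem 3 and Lemmas 4 and 5.

*Proof of Theorem 2.* In view of Theorem 1, only the implication from 1 to 2 remains. By Theorem 3 we may assume $\Lambda(\chi_K,\mathcal E)<\infty$. Here $\|\cdot\|_{x,s}$ is the local norm $\|\cdot\|_x$ of $K$.

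Let $y\in\partial K$, let $y+w\in\operatorname{int}K$, and put $x_\epsilon=y+\epsilon w$. A vector $u$ has only finitely many basic representations. So one of them is cheapest at $x_\epsilon$ along a sequence $\epsilon\to0$.

Suppose that $K$ has a unique outer unit normal $\eta$ at $y$. The interiors of the sets $(K-y)/\epsilon$ increase to an open half-space, and therefore

$$\epsilon\|v\|_{x_\epsilon}\to\frac{|\langle\eta,v\rangle|}{|\langle\eta,w\rangle|}\qquad\forall v\in\mathbb R^n.$$

For $u\perp\eta$, the representation above can thus only use vectors orthogonal to $\eta$. So $\eta^\perp$ is spanned by vectors from $\mathcal E$, and only finitely many such normals occur. Since $K$ is the intersection of the corresponding supporting half-spaces [25, Thm. 18.8], it is a polytope.

Now let $y$ be the midpoint of an edge with direction $u$. Then $\|u\|_{x_\epsilon}$ stays bounded, whereas $\|v\|_{x_\epsilon}\to\infty$ for every $v$ not parallel to $u$. Hence $\mathcal E$ contains a vector parallel to $u$. □

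### 4.2 Ridge Sums and Block Structures

For sums of functions of one variable, no smoothness on the pieces is needed.

**Lemma 6.** *Let $J(x)=\sum_k\Phi_k(\langle B_k,x\rangle)$ satisfy (A1), with finitely many convex $\Phi_k:\mathbb R\to\mathbb R\cup\{\infty\}$ and vectors $B_k$ that span $\mathbb R^n$. Assume that every line through $0$ that is orthogonal to $n-1$ linearly independent $B_k$ contains a vector from $\mathcal E$. Then $\Lambda(J,\mathcal E)\le n$.*

*Proof.* Let $u\in M_J(x,s)$. Consider the cone of all $w$ for which each $\langle B_k,w\rangle$ is zero or has the sign of $\langle B_k,u\rangle$. It is pointed, and its extreme rays lie on lines of the stated kind. By Carathéodory's theorem, $u$ is a sum of at most $n$ vectors $u_j$ on these rays. Then $|\langle B_k,u_j\rangle|\le|\langle B_k,u\rangle|$ for all $k$. The symmetric second differences of $\Phi_k$ are nondecreasing in the step length, so $u_j\in M_J(x,s)$. □

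**Lemma 7.** *Let $J(x)=\frac12\langle Ax,x\rangle+\varphi(x)$, where $\varphi$ satisfies (A1) and $A$ is symmetric positive definite with condition number at most $\kappa_0$. Then*

$$\Lambda(J,\mathcal E)\le\Lambda(\varphi,\mathcal E)+\Gamma(\mathcal E)\sqrt{\kappa_0}.$$

*Proof.* Fix $x$ and $s$. Let $\|\cdot\|'$ be the seminorm of $\varphi$, and put $\|u\|''=(\langle Au,u\rangle/(2s))^{1/2}$. Since $\Delta_J(x,u)=\Delta_\varphi(x,u)+s(\|u\|'')^2$, convexity gives

$$\max\{\|u\|',\|u\|''\}\le\|u\|_{x,s}\le\|u\|'+\|u\|''.$$

Now use a cheapest basic representation for $\|\cdot\|'$. □

When the nonsmooth part decouples into blocks, the powers of the dimension can be replaced by powers of the block size. Write $x=(x_{(1)},\dots,x_{(k)})$ with $x_{(i)}\in\mathbb R^p$, and let

$$J(x)=\frac12\langle Ax,x\rangle+\sum_{i=1}^k\varphi_i(x_{(i)}).\tag{17}$$

Here $A$ is symmetric positive definite, and each $\varphi_i$ satisfies (A1). Let $\mathcal E$ consist of one copy of a spanning set $\mathcal E_0\subset\mathbb R^p$ in each block.

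**Theorem 4.** *Assume that the block diagonal of $A$ is bounded above by $\kappa A$, that each diagonal block has condition number at most $\kappa_0$, and that $\Lambda(\varphi_i,\mathcal E_0)\le\Lambda_0$ for all $i$. Then*

$$\gamma(J,\mathcal E)\ge\frac1{Cp^6\big(\Lambda_0+\Gamma(\mathcal E_0)\sqrt{\kappa_0}\big)^2\kappa\,m}.$$

*Proof.* Fix $\theta$ and $b$. We first show that

$$\operatorname{Var}_\mu f\le\kappa\sum_i\|f-g_i\|^2\tag{18}$$

whenever $g_i$ does not depend on $x_{(i)}$. This is the variance form of the result of [1]. We include a proof in order to cover extended-valued $\varphi_i$.

Suppose that the $\varphi_i$ are smooth, and write $\mu=e^{-U}dx$. Let $Lu=e^U\operatorname{div}(e^{-U}\nabla u)$, and let $L_i$ be the same operator in the variables $x_{(i)}$. For $u\in C_c^\infty$, integration by parts gives

$$\|Lu\|^2=\int\big(|\nabla^2u|_{\mathrm F}^2+\langle\nabla^2U\,\nabla u,\nabla u\rangle\big)\,d\mu,$$

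where $|\cdot|_{\mathrm F}$ is the Frobenius norm, and likewise for each $L_i$. Since $\kappa\ge1$, the block diagonal of $\nabla^2U$ is at most $\kappa\nabla^2U$. Thus $\sum_i\|L_iu\|^2\le\kappa\|Lu\|^2$, and

$$\langle f,Lu\rangle=\sum_i\langle f-g_i,L_iu\rangle\le\Big(\kappa\sum_i\|f-g_i\|^2\Big)^{1/2}\|Lu\|.$$

The functions $Lu$ are dense among those of mean zero in $L^2(\mu)$ (see [5]), so (18) follows.

For general $\varphi_i$ we approximate by mollified Moreau envelopes. The measures converge in total variation by dominated convergence. This gives (18) for bounded $f$ and $g_i$, and then in general by truncation.

Now let $g_i$ be the conditional expectation of $f$ given the other blocks. Up to a load, the conditional energy of block $i$ has the form treated in Lemma 7. Applying (13) in dimension $p$ to each conditional measure, and inserting the result into (18), proves the theorem. □

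## 5 Applications

### 5.1 Minimization by Annealing

Because the gap does not deteriorate as $\theta\to0$, the sampler can be used for minimization. We follow the cooling argument of Kalai and Vempala [16]. In contrast to their method, no covariance matrix has to be estimated, and the directions never change.

**Corollary 1.** *Assume (A1)–(A4), and let $0<\epsilon\le H$. Let $x^0$ be uniformly distributed on a subset of $\{J\le\min J+H\}$ that has at least a fraction $q$ of its volume. There is a temperature schedule under which the Gibbs sampler with $b=0$ returns a point with $J\le\min J+\epsilon$ with probability at least $0.9$. The number of steps is at most*

$$Cn^{10}m\,\big(\log(1/q)+k\log k\big),\qquad\text{where }k\le Cn\log(2nH/\epsilon).$$

*Proof.* Assume $\min J=J(0)=0$, and put $I(\beta)=\int e^{-\beta J}dx$. Convexity gives $I(\tau\beta)\le\tau^{-n}I(\beta)$ for $0<\tau\le1$. Let $\beta_j=(1+\frac1{2n})^j/H$, and let $k$ be the first index with $\beta_k\ge2(n+3)/\epsilon$. Then $n\le k\le Cn\log(2nH/\epsilon)$. Write $\mu_j$ for the measure at temperature $1/\beta_j$.

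The density of $x^0$ with respect to $\mu_0$ is at most $e(1+n!)/q$, since $|\{J\le rH\}|\le\max\{1,r\}^n|\{J\le H\}|$. For successive temperatures,

$$\Big\|\frac{d\mu_j}{d\mu_{j+1}}\Big\|^2_{L^2(\mu_{j+1})}=\frac{I(2\beta_j-\beta_{j+1})\,I(\beta_{j+1})}{I(\beta_j)^2}\le\Big(1-\frac1{2n}\Big)^{-n}\le2.$$

Let $\gamma_0$ be the lower bound of Theorem 1. Perform $\lceil\gamma_0^{-1}\log(20(k+1))\rceil$ steps at each temperature, and $\lceil\gamma_0^{-1}\log(e(1+n!)/q)\rceil$ additional steps at the first one. Markov kernels do not increase total variation distance. By (1), the final law is therefore within $1/20$ of $\mu_k$. Finally,

$$\mu_k\{J>\epsilon\}\le e^{-\beta_k\epsilon/2}\frac{I(\beta_k/2)}{I(\beta_k)}\le e^{-n-3}2^n<\frac1{20}.\qquad\square$$

### 5.2 Base Polytopes

Let $r$ be a real-valued submodular function on the subsets of $\{1,\dots,p\}$ with $r(\emptyset)=0$. Its base polytope is

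$$\Big\{x\in\mathbb R^p\ \Big|\ \sum_{i\in S}x_i\le r(S)\ \ \forall S,\quad\sum_{i=1}^px_i=r(\{1,\dots,p\})\Big\}.$$

Examples are the Gibbs simplex, permutohedra, and matroid base polytopes. There may be exponentially many facets, but all edges are parallel to vectors $e_i-e_j$ [10]. Theorem 1, applied in the affine hull, gives the following.

**Corollary 2.** *Consider the chain on a base polytope that picks two coordinates at random and resamples them given all others. For the uniform distribution, and for every log-linear density, its spectral gap is at least $1/(Cp^{12})$, independently of $r$.*

### 5.3 Allen–Cahn and Discontinuous Galerkin Energies

The vector-valued Allen–Cahn problem of [13, 19] has the form (17), with one block per grid node. For $p+1$ phases,

$$\varphi_i(y)=c_i\sum_{j=1}^{p+1}y_j\ln y_j+\chi_G(y),\qquad c_i\ge0,$$

on the affine hull of the Gibbs simplex $G$. This is a ridge sum, and the lines in Lemma 6 are parallel to the edges of $G$. Thus $\Lambda_0\le p$. The diagonal blocks of $A$ are multiples of the identity, so $\kappa_0=1$.

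The Discontinuous Galerkin energy of [13] also has the form (17), with one block per element. Here $\varphi_i(y)=\sum_lw_{i,l}\Phi(\langle B_l,y\rangle)$, where $B_l$ holds the values of the shape functions at the $l$-th quadrature point. We assume that the weights are positive and that the $\varphi_i$ satisfy (A1). If the $B_l$ do not span $\mathbb R^p$, we complete them to a spanning set by adding zero terms. The directions of Lemma 6 then give $\Lambda_0\le p$.

**Corollary 3.** *For both energies, with $k$ blocks and the directions just described, $\gamma\ge c/(\kappa k)$. In the Allen–Cahn case, $c>0$ depends only on the number of phases. In the Discontinuous Galerkin case, it depends only on the chosen directions $\mathcal E_0$ and on $\kappa_0$.*

For second-order problems on quasi-uniform grids, $\kappa=O(h^{-2})$. The relaxation time is then $O(h^{-2})$ sweeps, the same order as for a quadratic energy. This bound is uniform in the temperature, the load, and the convex nonlinearity.
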